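# Sample-path solution of stochastic mathematical programs with complementarity constraints: A direct proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birbil, Gürkan, and Listeş (2004) proved a convergence theorem for the sample-path method applied to stochastic mathematical programs with complementarity constraints. It assumes that the limit functions are twice differentiable, that they and their gradients are almost surely continuous limits, in the sense of continuous convergence, of continuous estimates, and that a weakly stationary point satisfies a determinantal sign condition. It concludes that the approximating stationarity systems eventually have nonempty compact sets of solutions near that point, at a distance of the order of the approximation error. We give a short proof of the full theorem, under a slightly weaker sign condition and with an explicit constant. The proof uses one inequality and one application of Brouwer's fixed point theorem, in which the choice of active inequality constraints is relaxed to a vector of weights and treated as an additional unknown.

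**Keywords:** stochastic mathematical programs with complementarity constraints, sample-path methods, stability, regularity conditions, fixed points

**JEL classification codes:** C61, C62, C63

## 1 Introduction

Mathematical programs with complementarity constraints (MPCC's) describe decisions that must respect an equilibrium, as in toll pricing or leader–follower games; see Luo *et al.* (1996). When the data are expectations or steady-state quantities, they usually have to be estimated by simulation. The sample-path method fixes the random numbers and solves the deterministic problem given by the estimates; see Robinson (1996). To justify it, one has to show that this problem has solutions and that they lie close to the true one.

For stochastic MPCC's this is the content of Theorem 1 of Birbil *et al.* (2004); see also Birbil *et al.* (2006). The 2004 proof adapts the local decomposition of Scheel and Scholtes (2000) and obtains a family of generalized equations. For each of these, Schur complements convert a determinantal sign condition into the strong regularity of Robinson (1980), which is converted in turn into coherent orientation. The convergence theorem of Gürkan *et al.* (1999), which rests on normal maps and degree theory, is then applied to each equation, and the conclusions are glued together. Later studies, such as Meng and Xu (2006) and Liu *et al.* (2012), address rates of convergence and the semicontinuity of stationary points.

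This paper makes the following contributions:

- It proves the theorem from calculus, elementary properties of determinants, and Brouwer's theorem. No result on complementarity problems, generalized equations, nonsmooth inverse functions, or topological degree is used.
- It gives the constant in the error bound explicitly, and it allows the determinantal sign to depend on the set of active complementarity constraints.
- It derives the companion theorem on C-stationary and strongly stationary points, which assumes upper level strict complementarity, in a few further lines.

The idea is to replace the conditions $\lambda_r\ge0$, $g_r\le0$, $\lambda_rg_r=0$ by the equation $(1-t_r)\lambda_r=t_rg_r$, with a weight $t_r\in[0,1]$. The sign condition makes the Jacobian of the resulting system invertible for all admissible weights. A Newton step for the unknowns, paired with a truncated step for the weights, then maps a box into itself, and its fixed points solve the approximating problem.

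Section 2 describes the problem, and Section 3 contains the theorems and their proofs. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 concludes.

## 2 Background material on the problem and its approximations

Let $\Theta\subseteq\mathbb R^{n_0}$ be open. Let $f$, $g$, $h$, and $F$ be twice differentiable functions from $\Theta$ to $\mathbb R$, $\mathbb R^p$, $\mathbb R^q$, and $\mathbb R^{m\times l}$, where $m\ge1$, $l\ge2$, and $p,q\ge0$. The limit problem is

$$
\begin{array}{lll}
\text{SMPCC}\quad&\min & f(z)\\
&\text{s.t.} & \min\{F_{k1}(z),\dots,F_{kl}(z)\}=0,\qquad k=1,\dots,m,\\
&& g(z)\le0,\quad h(z)=0,\quad z\in\Theta .
\end{array}
$$

Instead of $g,h,F,\nabla f,\nabla g,\nabla h,\nabla F$ we observe, in this order, random functions $g^n,h^n,F^n,a^n,b^n,c^n,d^n$ on $\Theta$. They are defined on a common probability space $(\Omega,\mathcal F,P)$, and we call them the *estimates*. They need not be differentiable, and the last four need not be gradients.

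**Definition 1** *Functions $\varphi_n$ on $\Theta$ converge continuously to $\varphi$ if $\varphi_n(z_n)\to\varphi(z)$ whenever $z_n\to z$ in $\Theta$.*

When $\varphi$ is continuous, such convergence is uniform on compact sets. Otherwise we could find $\varepsilon>0$, increasing indices $n_j$, and points $z_{n_j}\to z\in\Theta$ with $\|\varphi_{n_j}(z_{n_j})-\varphi(z_{n_j})\|\ge\varepsilon$. Setting $z_n=z$ for the other indices shows that both terms tend to $\varphi(z)$, a contradiction.

We use the maximum norm and its operator norm, and $B(w,\rho)$ denotes a closed ball. A different norm only changes the constant $\alpha$ below. The one outside result that we need is **Brouwer's fixed point theorem**: *a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

## 3 Convergence of sample-path solutions

### 3.1 Stationarity concepts and regularity matrices

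Collect the variables and the multipliers in $w=(z,\Gamma,\lambda,\mu)\in\Theta\times\mathbb R^{m\times l}\times\mathbb R^p\times\mathbb R^q$, and put

$$
L(w)=f(z)-F(z)\Gamma+g(z)\lambda+h(z)\mu,\qquad
dL^n(w)=a^n(z)-d^n(z)\Gamma+b^n(z)\lambda+c^n(z)\mu .
$$

Each product is summed over the indices of its multiplier. In the terminology of Scheel and Scholtes (2000), $w$ is *weakly stationary* if, for all $k,i,r$,

$$
\begin{gathered}
\nabla_zL(w)=0,\qquad h(z)=0,\qquad \min_jF_{kj}(z)=0,\qquad F_{ki}(z)\Gamma_{ki}=0,\\
\lambda_r\ge0,\qquad g_r(z)\le0,\qquad \lambda_rg_r(z)=0 .
\end{gathered}\tag{1}
$$

The sample-path method solves the approximating system

$$
\begin{gathered}
dL^n(w)=0,\qquad h^n(z)=0,\qquad \min_jF^n_{kj}(z)=0,\qquad F^n_{ki}(z)\Gamma_{ki}=0,\\
\lambda_r\ge0,\qquad g^n_r(z)\le0,\qquad \lambda_rg^n_r(z)=0 .
\end{gathered}\tag{2}
$$

A solution of (1) is *C-stationary* if

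$$\Gamma_{ki}\Gamma_{kj}\ge0\quad\text{whenever } i\ne j\text{ and }F_{ki}(z)=F_{kj}(z)=0,\tag{3}$$

and it is *strongly stationary* if

$$\Gamma_{ki}\ge0\quad\text{whenever } F_{ki}(z)=F_{kj}(z)=0\text{ for some }j\ne i.\tag{4}$$

It satisfies *upper level strict complementarity* (ULSC) if $\Gamma_{ki}\neq0$ for all the pairs $(k,i)$ that occur in (4).

Given a solution $\bar w=(\bar z,\bar\Gamma,\bar\lambda,\bar\mu)$ of (1), let $\bar I=\{(k,i)\mid F_{ki}(\bar z)=0\}$. Let $\mathcal I$ consist of the sets $I$ that contain a pair $(k,i)$ from every row $k$ and satisfy

$$\{(k,i)\mid\bar\Gamma_{ki}\ne0\}\subseteq I\subseteq\bar I .$$

By (1), $\bar I\in\mathcal I$. Let $\mathcal R$ consist of the sets $R$ with $\{r\mid\bar\lambda_r>0\}\subseteq R\subseteq\{r\mid g_r(\bar z)=0\}$. For $I\in\mathcal I$ and $R\in\mathcal R$ define

$$
M(I,R)=\begin{pmatrix}
\nabla^2_{zz}L(\bar w)&-\nabla F_I(\bar z)^\top&\nabla g_R(\bar z)^\top&\nabla h(\bar z)^\top\\
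\nabla F_I(\bar z)&0&0&0\\
-\nabla g_R(\bar z)&0&0&0\\
\nabla h(\bar z)&0&0&0
\end{pmatrix}.
$$

Finally, the true and the estimated data are abbreviated as

$$D(w)=(\nabla_zL(w),g(z),h(z),F(z)),\qquad D^n(w)=(dL^n(w),g^n(z),h^n(z),F^n(z)).$$

The map $D$ is differentiable, because $f,g,h,F$ are twice differentiable.

### 3.2 Existence and convergence of approximating solutions

The next result contains Theorem 1 of Birbil *et al.* (2004). Their version also assumes that $\nabla_zL$ has a strong Fréchet derivative at $\bar w$, and that the sign in assumption 3) is the same for all $I$.

**Theorem 1** *In the setting of Section 2, assume the following:*

*1) With probability one, the estimates are continuous and converge continuously to the functions that they estimate.*

*2) $\bar w=(\bar z,\bar\Gamma,\bar\lambda,\bar\mu)$ solves (1).*

*3) For each $I\in\mathcal I$, the determinants of the matrices $M(I,R)$, $R\in\mathcal R$, are nonzero and have the same sign.*

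*Then there are compact sets $C_0\subset\Theta,U_0,V_0,W_0$ containing $\bar z,\bar\Gamma,\bar\lambda,\bar\mu$, respectively, neighborhoods $Y_1\subset\Theta,U_1,V_1,W_1$ of these points, a constant $\alpha>0$, and a null set $\Delta\subset\Omega$ with the following property. Put*

$$
\begin{aligned}
\xi_n(\omega)&=\sup\{\|D^n(\omega,w)-D(w)\| : w\in C_0\times U_0\times V_0\times W_0\},\\
Z_n(\omega)&=\{w\in Y_1\times U_1\times V_1\times W_1\mid w\text{ solves (2) for }\omega\}.
\end{aligned}
$$

*For every $\omega\notin\Delta$ there is an integer $N_\omega$ such that, for all $n\ge N_\omega$, the set $Z_n(\omega)$ is nonempty, compact, and contained in $B(\bar w,\alpha\,\xi_n(\omega))$.*

**Proof.** *Step 1: Invertible Jacobians.* Consider the box

$$T=\{t\in[0,1]^p\mid t_r=1\text{ if }\bar\lambda_r>0,\ \ t_r=0\text{ if }g_r(\bar z)<0\},$$

whose vertices are the indicator vectors of the sets in $\mathcal R$. For $I\in\mathcal I$ and $t\in T$ define

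$$
H_{I,t}(w)=\begin{pmatrix}
\nabla_zL(w)\\
\big(F_{ki}(z)\text{ if }(k,i)\in I,\ \ \Gamma_{ki}\text{ otherwise}\big)_{k,i}\\
\big((1-t_r)\lambda_r-t_rg_r(z)\big)_r\\
h(z)
\end{pmatrix}.
$$

Then $H_{I,t}(\bar w)=0$. Let $A_{I,t}$ be the Jacobian of $H_{I,t}$ at $\bar w$, which is a square matrix.

If $t$ is the indicator vector of $R$, the rows of $A_{I,t}$ belonging to $(k,i)\notin I$ and to $r\notin R$ are the corresponding rows of the identity matrix. Expanding along them gives $\det A_{I,t}=\det M(I,R)$. Each $t_r$ enters only one row of $A_{I,t}$, and enters it affinely. Hence $\det A_{I,t}$ is affine in each $t_r$ separately, so at any $t\in T$ it is a convex combination of its values at the vertices. By assumption 3) it never vanishes. Since $\mathcal I$ is finite and $T$ is compact, we may set

$$\kappa=\max\{\|A_{I,t}^{-1}\| : I\in\mathcal I,\ t\in T\},\qquad \alpha=2\kappa .$$

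*Step 2: The basic inequality.* Choose $\rho>0$ so small that $K=B(\bar w,\rho)$ lies in the domain of $D$ and that, for all $w\in K$,

$$\|D(w)-D(\bar w)-D'(\bar w)(w-\bar w)\|\le\|w-\bar w\|/(2\kappa)\tag{5}$$

and

$$
\begin{aligned}
\bar\Gamma_{ki}\ne0&\ \Rightarrow\ \Gamma_{ki}\bar\Gamma_{ki}>0,&\qquad F_{ki}(\bar z)>0&\ \Rightarrow\ F_{ki}(z)>0,\\
\bar\lambda_r>0&\ \Rightarrow\ \lambda_r+g_r(z)>0,& g_r(\bar z)<0&\ \Rightarrow\ \lambda_r+g_r(z)<0 .
\end{aligned}\tag{6}
$$

This is possible because $D$ is differentiable and (6) holds at $w=\bar w$. Write the cube $K$ as $C_0\times U_0\times V_0\times W_0$ and its interior as $Y_1\times U_1\times V_1\times W_1$. None of these choices involves $\omega$.

Let $\Delta$ be a null set outside which the properties in assumption 1) hold. Fix $\omega\notin\Delta$ and drop it from the notation. The estimates converge uniformly on $C_0$ and the multipliers are bounded on $K$, so $\xi_n\to0$. As $K$ is compact, there is an $N_\omega$ such that, for $n\ge N_\omega$, we have $2\kappa\xi_n<\rho$ and (6) remains true on $K$ with $F^n(z),g^n(z)$ in place of $F(z),g(z)$. Fix such an $n$. From now on (6) refers to this version.

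Let $H^n_{I,t}$ be $H_{I,t}$ with $\nabla_zL,F,g,h$ replaced by $dL^n,F^n,g^n,h^n$, and define the Newton map

$$G_{I,t}(w)=w-A_{I,t}^{-1}H^n_{I,t}(w).$$

Its fixed points are the zeros of $H^n_{I,t}$, and

$$G_{I,t}(w)-\bar w=-A_{I,t}^{-1}\big[H^n_{I,t}(w)-A_{I,t}(w-\bar w)\big].$$

Since $H_{I,t}(\bar w)=0$, each component of the bracket is $1$, $0$, or $-t_r$ times a component of $D^n(w)-D(\bar w)-D'(\bar w)(w-\bar w)$. Therefore (5) and the definition of $\xi_n$ give

$$\|G_{I,t}(w)-\bar w\|\le\tfrac12\|w-\bar w\|+\kappa\xi_n\qquad(w\in K,\ I\in\mathcal I,\ t\in T).\tag{7}$$

*Step 3: Error bound and compactness.* Let $w\in K$ solve (2), and put $I=\{(k,i)\mid F^n_{ki}(z)=0\}$. By (2), this set meets every row and contains every pair with $\Gamma_{ki}\ne0$. The first line of (6) then shows that $I\in\mathcal I$. Put $t_r=1$ if $\lambda_r+g^n_r(z)>0$, and $t_r=0$ otherwise. The second line of (6) shows that $t\in T$.

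By (2), $g^n_r(z)=0$ when $t_r=1$, and $\lambda_r=0$ when $t_r=0$. Thus $H^n_{I,t}(w)=0$, that is, $G_{I,t}(w)=w$. Now (7) yields

$$\|w-\bar w\|\le2\kappa\xi_n<\rho .$$

So $Z_n$ is the set of all solutions of (2) in $K$, and it lies in $B(\bar w,\alpha\xi_n)$. It is compact because the functions in (2) are continuous.

*Step 4: Existence.* Let $\pi(x)=\min\{1,\max\{0,x\}\}$, and consider the continuous map

$$(w,t)\ \longmapsto\ \Big(G_{\bar I,t}(w),\ \big(\pi(t_r+\lambda_r+g^n_r(z))\big)_r\Big)\tag{8}$$

on $K\times T$. Its first component lies in $K$ by (7), and its second lies in $T$ by the second line of (6). By Brouwer's theorem it has a fixed point $(w,t)$, and there $H^n_{\bar I,t}(w)=0$.

In particular $dL^n(w)=0$ and $h^n(z)=0$. For $(k,i)\in\bar I$ we have $F^n_{ki}(z)=0$. For $(k,i)\notin\bar I$ we have $\Gamma_{ki}=0$ and, by (6), $F^n_{ki}(z)>0$. Since $\bar I$ meets every row, the first line of (2) holds.

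For each $r$ put $s=\lambda_r+g^n_r(z)$. The remaining fixed point equations read

$$\lambda_r=t_rs,\qquad t_r=\pi(t_r+s).$$

The second forces $t_r=1$ if $s>0$, and $t_r=0$ if $s<0$. So the first gives $\lambda_r=\max\{s,0\}$ in every case, including $s=0$, and then $g^n_r(z)=\min\{s,0\}$. Hence the second line of (2) holds as well, and $w\in Z_n$ by Step 3. ∎

Theorem 2 of Birbil *et al.* (2004) follows from the same construction.

**Theorem 2** *Suppose that assumptions 1) and 2) of Theorem 1 hold, that $\bar w$ satisfies ULSC, and that the determinants of $M(\bar I,R)$, $R\in\mathcal R$, are nonzero and have the same sign. Then the conclusions of Theorem 1 hold. If $\bar w$ also satisfies (3), respectively (4), they remain valid when that condition, with $F^n$ in place of $F$, is added to (2).*

**Proof.** Let $I\in\mathcal I$. If a row contains only one pair from $\bar I$, that pair is in $I$ because $I$ meets the row. If it contains several, they are all in $I$ by ULSC. Thus $\mathcal I=\{\bar I\}$, and Theorem 1 applies.

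Let $\omega\notin\Delta$, $n\ge N_\omega$, and $w\in Z_n(\omega)$, and suppose that $F^n_{ki}(z)=F^n_{kj}(z)=0$ with $i\ne j$. By (6) both pairs lie in $\bar I$, so $\bar\Gamma_{ki}$ and $\bar\Gamma_{kj}$ are nonzero by ULSC. By (6) again, $\Gamma_{ki}$ and $\Gamma_{kj}$ have the signs of $\bar\Gamma_{ki}$ and $\bar\Gamma_{kj}$. The added condition therefore removes no point from $Z_n(\omega)$. ∎

## 4 Discussion

**Comparison with earlier arguments.** The closest result in the literature is Theorem 2 of Gürkan *et al.* (1999), on which the original proof depends. The general stability theory offers two other ways to handle perturbations that are merely continuous.

The first is to show that the unperturbed system has a nonzero topological degree and to use homotopy invariance; see Gowda and Pang (1994) and Chapter 5 of Facchinei and Pang (2003). The second is to construct a continuous local inverse, as in Kojima (1980) or Robinson (1980), and to apply a fixed point theorem to its composition with the perturbation.

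In both, the solvability of the complementarity part comes from a separate theorem, about degree or about the invertibility of a nonsmooth map. The map (8) removes this stage, since it inverts only matrices and finds the active set together with the solution. Moreover, the same inequality (7) supplies both the error bound and the invariant box. Existence needs only the set $\bar I$, so there are no separate problems whose neighborhoods must be reconciled.

**Origin of the ingredients.** Several parts of the proof are known.

- The sign condition goes back to Kojima (1980), and the sets $\mathcal I$ to Scheel and Scholtes (2000). Step 3 is the usual active set argument.
- The passage from vertex determinants to a whole box of nonsingular matrices is familiar from the generalized Jacobian of Kojima's map (Jongen *et al.* (1990); see also Klatte and Kummer (1999)) and from interval matrices (Rohn (1989)).
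- Applying Brouwer's theorem to a Newton map, so that differentiability at one point suffices, appears in Halkin (1974). Fixed point arguments that invert a matrix varying in a set occur in nonsmooth open mapping theorems, such as those of Sussmann (2001).
- The update of $t$ is the standard projection form of a variational inequality over a box; see Eaves (1971).

What we add is the coupling of the last two devices in (8), with the weights as unknowns, and the resulting proof of Theorem 1. We are not aware of an earlier proof along these lines.

**The role of Brouwer's theorem.** Some fixed point principle is unavoidable, because Theorem 1, already in its original form, implies Brouwer's theorem. Let $\varphi:\mathbb R^\nu\to\mathbb R^\nu$ be continuous and bounded. Take $z=(x,y)\in\mathbb R^\nu\times\mathbb R$, $p=q=0$, and

$$f(z)=\tfrac12x^\top x,\qquad F^n(z)=F(z)=(y,1),\qquad d^n=\nabla F,\qquad a^n(z)=\big(x-\varphi(nx)/n,\ 0\big).$$

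At $\bar w=0$ there is a single matrix $M(I,R)$, and its determinant is $1$. Any solution of (2) satisfies $\varphi(nx)=nx$. Taking for $\varphi$ the projection onto a compact convex set, followed by a continuous self-map of that set, gives Brouwer's theorem.

**The weaker sign condition.** Assumption 3) covers cases that the original condition excludes. Take $z\in\mathbb R^2$, $p=q=0$, $F(z)=(z_1,z_2)$, $f(z)=-\tfrac12(z_1^2+z_2^2)$, and $\bar w=0$. The determinant is $1$ for $I=\bar I$ and $-1$ for each of the two one-element sets $I$. The signs differ, but Theorem 1 applies.

## 5 Summary and conclusions

We have reproved the convergence theorem of Birbil *et al.* (2004) in full, together with its companion under ULSC. The sign condition serves one purpose, which is to keep the matrices $A_{I,t}$ invertible. Inequality (7) then bounds the error by $2\kappa\xi_n$, and one application of Brouwer's theorem produces a solution. As in the original result, the conclusions are local, the estimates are only required to be continuous and to converge continuously, and uniqueness of the approximating solutions is not asserted.
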